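\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\KF}{{\mathrm{KF}}}
\renewcommand{\theenumi}{\roman{enumi}}
\def\red{\hfill$\lhd$}

\begin{document}

\title{A Short Proof of the Privacy Anti-Optimality\\ Theorem for the Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A published state estimate also carries information about private parts of the state. Liu, Kawano, and Cao have shown that the steady-state Kalman gain needs the largest $(\varepsilon,\delta)$ pointwise maximal leakage (PML) budget of all stable observer gains, and that this budget is finite. Their theorem assumes a stable and controllable linear Gaussian system with nondegenerate measurement noise, a nonredundant secret that is a linear function of the estimated variable, and no added release noise. We give a shorter proof under the same hypotheses. We first write the budget as an increasing function of one matrix, the covariance of the projection of the secret onto the release. The comparison of gains then reduces to the fact that a projection does not increase norms, and no separate comparison of cross-covariance ranks is needed. Finally, finiteness follows by correlating the release with the measurement noise, without a positivity theorem for Riccati equations or a formula for the posterior covariance.
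\end{abstract}

\begin{IEEEkeywords}
Privacy, Pointwise Maximal Leakage, Kalman Filter, Orthogonal Projection
\end{IEEEkeywords}

\section{Introduction}

An estimate sent over a network can be read by an adversary who already knows the model and its steady-state statistics. The relevant loss of privacy is then the change that the estimate causes in the adversary's belief about a secret. Pointwise maximal leakage (PML) measures this change by the largest ratio of the posterior density to the prior density. The privacy budget of an estimator is the smallest level $\varepsilon$ that the leakage exceeds with probability at most $\delta$.

One expects the most accurate estimator to need the largest budget. For a Gaussian release, however, the budget is a sum of two terms. One is a log-determinant of the posterior covariance and visibly measures accuracy. The other is a chi-squared quantile indexed by the rank of a cross-covariance matrix. A comparison of estimators has to control both terms and to exclude a singular posterior covariance.

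\subsubsection*{Literature Review}
PML has been introduced by Saeidian, Cervia, Oechtering, and Skoglund~\cite{pml}. They have extended it to general alphabets in~\cite{pmlgeneral}, where the scalar Gaussian case is computed. Liu, Kawano, and Cao have derived the two-term formula for nondegenerate Gaussian vectors in~\cite{lkc25}. The resulting $(\varepsilon,\delta)$ guarantee is not preserved by arbitrary post-processing~\cite{pml,envelope}, so estimators cannot be compared by a general data-processing inequality.

The anti-optimality of the Kalman filter has been established in~\cite[Theorem~3.5]{lkc26}, and we know of no other proof. The argument there treats three matters separately. Posterior covariances are compared by the minimum-error property of the filter. Ranks are compared through kernels and images of cross-covariance matrices. Finiteness is derived from a positivity theorem for algebraic Riccati equations~\cite[Theorem~13.1.3]{lancaster} and a generalized Schur complement.

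The tools used below are classical. The description of the filter by orthogonal projection is due to Kalman~\cite{kalman}; see also~\cite{anderson}. The link between the rank of a cross-covariance matrix and linear prediction belongs to canonical correlation analysis~\cite{hotelling}. The idea of ordering Gaussian observations by a single semidefinite inequality appears in the work of Hansen and Torgersen~\cite{hansen}.

\subsubsection*{Contributions}
We reprove~\cite[Theorem~3.5]{lkc26} under its own hypotheses: Assumptions~\ref{asm:F}--\ref{asm:D} below, a secret that is a linear function of the estimated variable, and no release noise. Singular release covariances are allowed. Let $\Sigma$ be the covariance of the secret, and let $G_K$ be the covariance of its projection onto the release produced by a stable gain $K$. The proof is organized around the chain
\begin{align*}
0\preceq G_K\preceq G_{\KF}\prec\Sigma .
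\end{align*}
The middle inequality is a restatement of the covariance comparison in~\cite{lkc26}. Our contribution is to remove the other two arguments.
\begin{enumerate}
\item We observe that both terms of the budget are nondecreasing functions of $G_K$. The middle inequality therefore compares the budgets by itself.
\item We prove the strict inequality directly. A linear combination of measurements that equals a function of the state must be uncorrelated with the measurement noise, so all of its coefficients vanish.
\end{enumerate}
No lemma of~\cite{lkc26} or~\cite{lkc25} is used. As a by-product, the bound extends to all causal linear releases with independent Gaussian noise, with a description of the case of equality.

\subsubsection*{Organization}
Section~\ref{sec:prob} gives an example and fixes the model. Section~\ref{sec:kalman} states the theorem and compares the two proofs, and Section~\ref{sec:con} concludes. Appendix~\ref{app:main} contains the whole new proof. Appendices~\ref{app:pml} and~\ref{app:orth} rederive two known background facts for which~\cite{lkc26} relies on the literature, namely the Gaussian PML formula and the orthogonality principle.

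\subsubsection*{Notation}
For symmetric matrices, $P\preceq Q$ (resp.\ $P\prec Q$) means that $Q-P$ is positive semidefinite (resp.\ definite). Covariance and cross-covariance matrices are written $\Cov(\cdot)$ and $\Cov(\cdot,\cdot)$. Zero-mean scalar random variables carry the inner product $\bE[\alpha\beta]$ and the associated norm $\|\cdot\|$, and equalities between them hold almost surely. We write $q_j(\delta)$ for the $(1-\delta)$-quantile of a sum of $j$ squared independent standard Gaussian variables, with $q_0(\delta)=0$. Adding a square cannot decrease the sum, so $q_j(\delta)$ is nondecreasing in $j$.

\section{Motivation and Problem Formulation}
\label{sec:prob}

This section first shows why the theorem is not a consequence of data processing. It then recalls the setting of~\cite{lkc26}.

\subsection{Motivating Example}
\label{sec:example}

Take the scalar system $x_{k+1}=0.8x_k+w_k$, $y_k=x_k+v_k$ of~\cite{lkc26} in steady state, with standard Gaussian noises, secret $x_0$, and $\delta=0.05$. The prior variance is $25/9$. The variance given the Kalman estimate is $P^-/(1+P^-)\approx0.578$, where $P^->0$ solves $(P^-)^2-0.64P^--1=0$. By formula~\eqref{eq:budget} below, releasing this estimate needs a budget of about $2.71$.

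Following the threshold construction of~\cite[Lemma~1]{envelope}, release instead one bit, equal to $1$ when the Kalman estimate exceeds its $0.94$-quantile. The probability of the value $1$ given $x_0$ tends to one as $x_0\to\infty$. By Bayes' rule, this value leaks $\log(1/0.06)\approx2.81$, and it occurs with probability $0.06>\delta$. The bit thus needs a larger budget than the estimate from which it is computed. A proof of the theorem must therefore use the linear structure of the competing estimators.

\subsection{Problem Formulation}

Consider the system
\begin{align}
\label{eq:sys}
x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dv_k,
\end{align}
where $x_k\in\bR^n$, $y_k\in\bR^m$, and all the vectors $w_k$, $v_k$ are independent and standard Gaussian. The secret is $Fx_k$ with $F\in\bR^{r\times n}$, and the variable to be estimated is $Hx_k$ with $H\in\bR^{s\times n}$. The observer
\begin{align}
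\label{eq:obs}
\hat x_{k+1}=A\hat x_k+K(y_{k+1}-CA\hat x_k)
\end{align}
releases $H\hat x_k$ without added noise. Its gain ranges over
\begin{align*}
\cK:=\{K\in\bR^{n\times m}: A-KCA\text{ is Schur stable}\}.
\end{align*}
The problem is to find the gain in $\cK$ whose release needs the largest privacy budget in steady state.

\subsection{Standing Assumptions}

The hypotheses on the system are those of~\cite{lkc26}.

\begin{secasm}
\label{asm:F}
The rows of $F$ are linearly independent. \red
\end{secasm}

\begin{secasm}
\label{asm:A}
$A$ is Schur stable, and $(A,B)$ is controllable. \red
\end{secasm}

\begin{secasm}
\label{asm:D}
$DD^\top\succ0$. \red
\end{secasm}

To realize the steady state, index the noises by all integers. For $K\in\cK$, the mean-square convergent series
\begin{align}
x_k&=\sum_{j\ge0}A^jBw_{k-1-j},\label{eq:state}\\
\hat x_k^K&=\sum_{j\ge0}(A-KCA)^jKy_{k-j}\label{eq:series}
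\end{align}
form a stationary solution of~\eqref{eq:sys} and~\eqref{eq:obs}. Any other solution differs from it by a free response that tends to zero. The limiting law of the secret and the release is therefore the law of the zero-mean, jointly Gaussian pair
\begin{align*}
\zeta:=Fx_0,\qquad \hat z^K:=H\hat x_0^K .
\end{align*}
Assumptions~\ref{asm:F} and~\ref{asm:A} give
\begin{align}
\label{eq:prior}
\Sigma:=\Cov(\zeta)=\sum_{j\ge0}FA^jB(FA^jB)^\top\succ0 .
\end{align}

\subsection{Pointwise Maximal Leakage and the Privacy Budget}

We recall the privacy notion of~\cite{pml,lkc25} and the quantity by which gains are compared in~\cite{lkc26}.

\begin{secdefn}
\label{def:pml}
The PML from $\zeta$ to a value $u_0$ of a release $u$ is
\begin{align*}
\log\esssup_{t\in\bR^r}\frac{f_{\zeta\mid u}(t\mid u_0)}{f_\zeta(t)},
\end{align*}
where $f_\zeta$ and $f_{\zeta\mid u}$ are the prior and posterior densities. The release is \emph{$(\varepsilon,\delta)$-PML private} if this quantity, evaluated at $u_0=u$, is at most $\varepsilon$ with probability at least $1-\delta$. \red
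\end{secdefn}

\begin{secdefn}
\label{def:budget}
For $K\in\cK$, let $\Gamma_K:=\Cov(\zeta\mid\hat z^K)$ and $\ell_K:=\rank\Cov(\zeta,\hat z^K)$. The \emph{budget} of $K$ at level $\delta\in(0,1)$ is
\begin{align}
\label{eq:budget}
\varepsilon(K,\delta):=\frac12q_{\ell_K}(\delta)+\frac12\log\frac{\det\Sigma}{\det\Gamma_K},
\end{align}
read as $+\infty$ if $\Gamma_K$ is singular. \red
\end{secdefn}

Formula~\eqref{eq:budget} is the definition in~\cite[Eq.~(13)]{lkc26}. Proposition~\ref{prop:pml} confirms that it gives the smallest $\varepsilon$ allowed by Definition~\ref{def:pml}.

\section{Privacy Anti-Optimality of the Kalman Filter}
\label{sec:kalman}

We first recall the steady-state filter. We then state the theorem, compare our proof with the original one, and record what else the proof yields.

\subsection{Review of the Kalman Filter}

The steady-state Kalman gain is
\begin{align}
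\label{eq:gain}
K^{\KF}:=P^-C^\top(CP^-C^\top+DD^\top)^{-1},
\end{align}
where $P^-\succeq0$ solves the Riccati equation
\begin{align}
\label{eq:riccati}
P^-=A(I-K^{\KF}C)P^-A^\top+BB^\top .
\end{align}
Objects associated with this gain carry the label $\KF$.

We use only the textbook orthogonality principle~\cite{kalman,anderson}, in the following form. If $A$ is Schur stable and $DD^\top\succ0$, then $K^{\KF}\in\cK$ and
\begin{align}
\label{eq:orth}
\Cov(x_0-\hat x_0^{\KF},\,y_{-j})=0\qquad\text{for all }j\ge0 .
\end{align}
The proof in~\cite{lkc26} starts from the same principle. A derivation from~\eqref{eq:gain} and~\eqref{eq:riccati} is given in Appendix~\ref{app:orth}.

\subsection{Anti-Optimality by Projection}

For $K\in\cK$, let $\Pi_K$ be the orthogonal projection onto the finite-dimensional space of random variables
\begin{align*}
\cZ_K:=\{b^\top\hat z^K: b\in\bR^s\}.
\end{align*}
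We apply it to random vectors entry by entry, and define
\begin{align*}
G_K:=\Cov(\Pi_K\zeta).
\end{align*}
This matrix is the only auxiliary object needed for the following result, which is~\cite[Theorem~3.5]{lkc26}.

\begin{secthm}[Liu, Kawano, and Cao]
\label{thm:main}
Let Assumptions~\ref{asm:F}--\ref{asm:D} hold, let $F=LH$ for some $L\in\bR^{r\times s}$, and let the estimates be released without added noise. Then
\begin{align*}
\varepsilon(K,\delta)\le\varepsilon(K^{\KF},\delta)<\infty
\end{align*}
for every $K\in\cK$ and every $\delta\in(0,1)$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Each hypothesis has one role in the proof. Stability provides the steady state and the series~\eqref{eq:series}. Controllability and Assumption~\ref{asm:F} enter only through $\Sigma\succ0$. The relation $F=LH$ places the Kalman estimate of the secret in $\cZ_{\KF}$. Assumption~\ref{asm:D}, apart from its use in the definition of the filter and in~\eqref{eq:orth}, prevents an observer from cancelling the measurement noise.

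\begin{secrem}
The proof relates to the one in~\cite{lkc26} as follows. Part~(i) of~\cite[Appendix~III]{lkc26} compares posterior covariances, and it is kept as the one-line inequality~\eqref{eq:contract}. Part~(ii) of that appendix uses orthogonality a second time, derives a kernel inclusion for cross-covariances of $Hx_k$, passes to images, and maps them by $L$. This part is no longer needed, because $\ell_K=\rank G_K$.

For finiteness,~\cite[Lemma~3.1 and Appendix~II]{lkc26} obtain $P^-\succ0$ from~\cite{lancaster}, transfer positivity to the filtered error covariance by the information form of the update, compute $\Gamma_{\KF}$ with a pseudoinverse, and bound it by a generalized Schur complement. These four steps are replaced by taking one covariance in~\eqref{eq:exact}. \red
\end{secrem}

\subsection{General Linear Releases}

The comparison in the proof does not use the observer form~\eqref{eq:obs} of the competitor. Call a random vector $u=\bar u+\xi$ a \emph{causal linear release} if the entries of $\bar u$ lie in the closed linear span of the entries of $y_0,y_{-1},\dots$, and $\xi$ is zero-mean Gaussian, possibly zero, and independent of the system noises. This covers stable linear filters of any order and finite windows of past estimates. Define $\varepsilon(u,\delta)$ and $G_u$ by putting $u$ in place of $\hat z^K$.

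\begin{seccor}
\label{cor:general}
Let Assumptions~\ref{asm:F}--\ref{asm:D} hold, let $F=LH$, and let $\delta\in(0,1)$. Every causal linear release $u$ satisfies $\varepsilon(u,\delta)\le\varepsilon(K^{\KF},\delta)$. Equality holds if and only if $F\hat x_0^{\KF}=Mu$ for some matrix $M$.
\end{seccor}
\begin{IEEEproof}
The vector $u$ is jointly Gaussian with $\zeta$ and, by~\eqref{eq:orth}, uncorrelated with $x_0-\hat x_0^{\KF}$. Steps~(i) and~(ii) of Appendix~\ref{app:main} use nothing else about $\hat z^K$. Hence $G_u\preceq G_{\KF}\prec\Sigma$, and the inequality follows as there. The determinant is strictly increasing on positive definite matrices, so equality holds exactly when $G_u=G_{\KF}$. By~\eqref{eq:contract}, this means that every $a^\top F\hat x_0^{\KF}$ lies in the span of the entries of $u$.
\end{IEEEproof}

Section~\ref{sec:example} shows that the bound can fail for nonlinear releases.

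We close with the operational meaning of the budget. It is due to~\cite[Theorem~3.3]{lkc25} and~\cite[Lemma~3.2]{lkc26}, and it is not used in the proofs above.

\begin{secprop}
\label{prop:pml}
Let $(\zeta,u)$ be zero-mean and jointly Gaussian with $\Cov(\zeta\mid u)\succ0$, and let $\delta\in(0,1)$. Then $u$ is $(\varepsilon,\delta)$-PML private if and only if $\varepsilon\ge\varepsilon(u,\delta)$.
\end{secprop}
\begin{IEEEproof}
See Appendix~\ref{app:pml}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:con}

We have given a short proof of the anti-optimality theorem of Liu, Kawano, and Cao under its original hypotheses. The PML budget has been written as an increasing function of the covariance of the projected secret. When $F=LH$ and no release noise is added, the Kalman gain maximizes this matrix, and nondegenerate measurement noise keeps it strictly below the prior covariance.

\appendices

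\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $K\in\cK$. For every $a\in\bR^r$,
\begin{align}
\label{eq:forms}
a^\top G_Ka=\|\Pi_K(a^\top\zeta)\|^2\le\|a^\top\zeta\|^2=a^\top\Sigma a .
\end{align}
We show that (i) the budget depends on $K$ only through $G_K$, (ii) $G_K\preceq G_{\KF}$, and (iii) $G_K\prec\Sigma$.

(i) The residual $\zeta-\Pi_K\zeta$ is uncorrelated with $\hat z^K$, hence independent of it by joint Gaussianity. Thus $\Gamma_K=\Cov(\zeta-\Pi_K\zeta)=\Sigma-G_K$. Next, each of the conditions $a^\top G_K=0$ and $a^\top\Cov(\zeta,\hat z^K)=0$ says that $a^\top\zeta$ is orthogonal to $\cZ_K$. The two matrices therefore have the same rank, and~\eqref{eq:budget} becomes
\begin{align}
\label{eq:onematrix}
2\varepsilon(K,\delta)=q_{\rank G_K}(\delta)+\log\frac{\det\Sigma}{\det(\Sigma-G_K)} .
\end{align}

(ii) Let $\mu:=a^\top F\hat x_0^{\KF}$. By~\eqref{eq:orth} and~\eqref{eq:series}, the difference $a^\top\zeta-\mu$ is orthogonal to $\cZ_K$. Hence
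\begin{align}
\label{eq:contract}
a^\top G_Ka=\|\Pi_K\mu\|^2\le\|\mu\|^2 .
\end{align}
Equality holds for $K=K^{\KF}$, because $\mu=a^\top L\hat z^{\KF}\in\cZ_{\KF}$. This proves $G_K\preceq G_{\KF}$.

(iii) Suppose that equality holds in~\eqref{eq:forms}. Then $a^\top\zeta\in\cZ_K$, so~\eqref{eq:series} gives exponentially decaying vectors $c_j\in\bR^m$ with
\begin{align}
\label{eq:exact}
a^\top Fx_0=\sum_{j\ge0}c_j^\top(Cx_{-j}+Dv_{-j}).
\end{align}
For $i\ge0$, take the covariance of both sides with $v_{-i}$, which is independent of all states and of the other $v_{-j}$. The result is $0=c_i^\top D$, so $c_i=0$ by Assumption~\ref{asm:D}. Thus $a^\top\zeta=0$, and $a=0$ by~\eqref{eq:prior}. This proves $G_K\prec\Sigma$ for every $K\in\cK$, including $K^{\KF}$.

We now have $0\preceq G_K\preceq G_{\KF}\prec\Sigma$. Rank and determinant are nondecreasing on positive semidefinite matrices, so $\rank G_K\le\rank G_{\KF}$ and $\det(\Sigma-G_K)\ge\det(\Sigma-G_{\KF})>0$. The theorem follows from~\eqref{eq:onematrix}. \hfill$\blacksquare$

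\section{Proof of Proposition~\ref{prop:pml}}
\label{app:pml}

Let $\Gamma:=\Cov(\zeta\mid u)$ and $\ell:=\rank\Cov(\zeta,u)$. If $\ell=0$, then $\zeta$ and $u$ are independent, and both the leakage and the budget vanish. Suppose that $\ell\ge1$.

The leakage, the rank $\ell$, and the ratio $\det\Sigma/\det\Gamma$ do not change under an invertible linear map of $\zeta$. They also do not change when the entries of $u$ are replaced by a basis of their span. We may thus take $\zeta$ and $u$ to be standard Gaussian. By a singular value decomposition, we may further assume that the only nonzero entries of $\Cov(\zeta,u)$ are $\rho_i:=\bE[\zeta_iu_i]>0$ for $i\le\ell$. These are Hotelling's canonical coordinates~\cite{hotelling}. Since $\Gamma\succ0$, each $\rho_i$ is less than $1$, and $\det\Gamma=\prod_{i\le\ell}(1-\rho_i^2)$.

Given $u$, the entries $\zeta_i$ are independent Gaussian variables. They have mean $\rho_iu_i$ and variance $1-\rho_i^2$ for $i\le\ell$, and they are standard for $i>\ell$. Completing the square shows that the logarithm of the posterior-to-prior ratio at $t\in\bR^r$ is
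\begin{align*}
\frac12\sum_{i=1}^{\ell}\left(u_i^2-\log(1-\rho_i^2)-\frac{(u_i-\rho_it_i)^2}{1-\rho_i^2}\right).
\end{align*}
This continuous function of $t$ is largest at $t_i=u_i/\rho_i$. The leakage therefore equals
\begin{align*}
\frac12\sum_{i=1}^{\ell}u_i^2+\frac12\log\frac{\det\Sigma}{\det\Gamma},
\end{align*}
and its $(1-\delta)$-quantile is $\varepsilon(u,\delta)$. \hfill$\blacksquare$

\section{Proof of the Orthogonality Principle~\eqref{eq:orth}}
\label{app:orth}

This is the standard innovations argument; see~\cite{anderson}. Write $K:=K^{\KF}$, $J:=I-KC$, and $R:=DD^\top$. Equation~\eqref{eq:gain} says that $JP^-C^\top=KR$. Hence $JP^-=JP^-J^\top+KRK^\top$, and~\eqref{eq:riccati} becomes
\begin{align}
\label{eq:lyap}
P^-=AJP^-(AJ)^\top+AKR(AK)^\top+BB^\top .
\end{align}

(i) We first show that $K\in\cK$. Suppose that $g^*AJ=\lambda g^*$ for a complex vector $g\ne0$ and some $|\lambda|\ge1$. By~\eqref{eq:lyap},
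\begin{align*}
0\ge(1-|\lambda|^2)g^*P^-g\ge g^*AKR(AK)^\top g,
\end{align*}
so $g^*AK=0$. Then $g^*A=g^*AJ=\lambda g^*$, which contradicts the stability of $A$. Thus $AJ$ is Schur stable, and so is $JA=A-KCA$, which has the same eigenvalues.

(ii) For the stationary solution~\eqref{eq:state}--\eqref{eq:series}, define $e_k:=x_k-\hat x_k^{\KF}$, $d_k:=x_k-A\hat x_{k-1}^{\KF}$, and $\nu_k:=y_k-CA\hat x_{k-1}^{\KF}$. Then
\begin{gather*}
\nu_k=Cd_k+Dv_k,\qquad e_k=Jd_k-KDv_k,\\
d_{k+1}=Ae_k+Bw_k .
\end{gather*}
The vectors $d_k$, $v_k$, and $w_k$ are independent, so $\Cov(d_k)$ satisfies the Lyapunov equation~\eqref{eq:lyap} in place of $P^-$. By~(i), that equation has only one solution. Hence $\Cov(d_k)=P^-$ and
\begin{align*}
\Cov(e_k,\nu_k)=JP^-C^\top-KR=0 .
\end{align*}
Moreover, $e_{k+1}=JAe_k+JBw_k-KDv_{k+1}$, and $w_k$, $v_{k+1}$ are independent of $\nu_i$ for $i\le k$. Induction on $k$ gives $\Cov(e_k,\nu_i)=0$ whenever $i\le k$. Finally, $\hat x_k^{\KF}=A\hat x_{k-1}^{\KF}+K\nu_k$ and the stability of $A$ yield
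\begin{align*}
y_k=\nu_k+\sum_{i\ge1}CA^iK\nu_{k-i}
\end{align*}
in mean square. Therefore $e_0$ is uncorrelated with $y_k$ for every $k\le0$. \hfill$\blacksquare$

\end{document}
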